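# Weighted Sums Find Only the Endpoints of the Age-Delay Tradeoff for Periodic Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single preemptive-resume server that delivers status updates. A designer chooses the i.i.d. service time distribution, with a given mean, and a scheduling policy that drops no packets and does not see their service times. Talak and Modiano proposed to trace the tradeoff between mean delay $D$ and average age $A$ by minimizing $D+\nu A$, and left this minimization unsolved. We solve it for periodic updates, at every load $\rho<1$ and every weight $\nu>0$. With unit period, the optimal value is $\nu/2+\min\{\log\frac1{1-\rho},(1+\nu)\rho\}$. The tradeoff curve lies strictly above the chord between its two endpoints, so no weight recovers any point in between. We also determine the whole periodic curve up to $O(\rho^3)$ in light traffic. Finally, for every renewal update process with finite second moment, we show that the curve is either constant or nonconvex.

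## I. Introduction

A status update system can be judged by the freshness of the information at its destination, or by the time its packets spend in transit. Age of information [3] measures the first, and packet delay the second. With exponential service times, one scheduling policy optimizes both [4]. The picture changes when the service time distribution is itself a design variable. Under preemption, heavy tails drive the age to its minimum [5], while deterministic service is the natural choice for delay. Recent work such as [6] optimizes preemption for a given distribution, with age rather than delay as the objective.

Talak and Modiano [1], [2] defined the age-delay tradeoff curve as the least mean delay compatible with an age constraint, over all service time distributions of a given mean and all policies. Theorem 1 of both papers asserts that the curve can be traced by minimizing a weighted sum of delay and age. Neither paper solves that minimization. They also observe that the minimum age is smallest when updates are periodic.

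In this work, we solve the weighted problem for periodic updates. Take the period to be 1, and put

$$L=\log\frac1{1-\rho},\qquad \nu^*=\frac L\rho-1. \tag{1}$$

The optimum jumps between the two designs in Table I as the weight on age crosses $\nu^*$.

**Table I.** Optimal designs for periodic updates. The second row is attained in a limit.

| Weight | Service times | Average age | Mean delay |
|---|---|---|---|
| $\nu\le\nu^*$ | deterministic | $1/2+\rho$ | $\rho$ |
| $\nu\ge\nu^*$ | mostly tiny, with rare long ones on separated scales | $1/2$ | $L$ |

The main step is a lower bound that places the curve strictly above the chord between these two points. This disproves Theorem 1 of [1], [2]. The failure is not peculiar to periodic updates. For every renewal process with finite second moment, the weighted problem misses part of the curve unless the curve is constant.

The finite delay in the second row also conflicts with the claim in [1], [2] that mean delay diverges at the minimum age. That argument applies the Pollaczek-Khinchine formula to preemptive policies, for which it is not valid. For example, the preemptive last come first serve M/G/1 queue has mean delay $\mathbb E[S]/(1-\rho)$ for every service distribution [7]. The claims of [1], [2] on delay variance are not affected, and we do not study variance.

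The closest queueing results concern the shortest remaining processing time (SRPT) policy. For Poisson arrivals, $L$ is the distribution-free lower bound of Wierman, Harchol-Balter and Osogami [8]. Our quadratic potential adapts the remaining-work method of Scully, Grosof and Harchol-Balter [9], and is related to the value functions of [10]. Hong and Scully [11] extended that method to renewal arrivals. Their bounds carry an additive term that equals 1 for periodic arrivals, whereas the entire effect studied here is $L-\rho$, about $\rho^2/2$ in light traffic. We obtain an exact answer by tracking when, within a period, each packet is served.

Section II gives the model. Section III proves the lower bound and solves the weighted problem. Section IV describes the curve in two limiting cases, and Section V concludes. The estimates for SRPT are in the Appendix.

## II. System Model

Packets are generated at the times $t_0=0,t_1,\dots$ of a renewal process. The inter-generation time $X>0$ has $\mathbb E[X]=1$ and $\mathbb E[X^2]<\infty$. Updates are *periodic* if $X\equiv1$. Service times $S_i\ge0$ are i.i.d., independent of the generation times, and have mean $\rho\in(0,1)$. For generation rate $\lambda$ and service rate $\mu$, take $\rho=\lambda/\mu$ and divide all ages and delays by $\lambda$.

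A *design* consists of a distribution $F_S$ and a scheduling policy. The policy may preempt without loss of work, share the server, idle, and randomize. It observes past generation times, the service it has given, and deliveries. It does not observe the service time of an unfinished packet, and it may not drop packets.

A packet with $S_i=0$ is delivered at once. Such packets are needed only in Theorem 3. Our other results also hold if $S>0$ is required.

### A. Delay and Age of Information

Let $D_i$ be the delay of packet $i$. Let $A(t)$ be the time since the generation of the newest packet delivered by time $t$. As in [1], set

$$D=\limsup_{N\to\infty}\frac1N\sum_{i<N}\mathbb E[D_i],\qquad A=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E[A(s)]\,ds .$$

We write $A_{\min}=\mathbb E[X^2]/2$ and

$$\bar F(y)=\mathbf P[S>y],\qquad m(r)=\mathbb E[\min(S,r)],\qquad h=m(1).$$

On $[t_i,t_{i+1})$ the age is at least $t-t_i$. It is larger by at least $t_i-t_{i-1}$ while packet $i$ is undelivered. Since $D_i\ge S_i$, this gives

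$$A\ge A_{\min}+\mathbb E[\min(S,X)]\ge A_{\min}+h\,\mathbb E[\min(X,1)]. \tag{2}$$

For periodic updates, it gives

$$A\ge\tfrac12+\limsup_{N\to\infty}\frac1N\sum_{i<N}\mathbb E[\min(D_i,1)]\ge\tfrac12+h. \tag{3}$$

SRPT sees the service times, and minimizes the number of packets present at all times on every sample path [12]. Let $Q$ be its mean waiting time, that is, its mean delay minus $\rho$. Every design with the same $F_S$ therefore satisfies

$$D\ge\rho+Q. \tag{4}$$

### B. Age-Delay Tradeoff Problems

The tradeoff curve and the weighted problem of [1] are

$$T(a)=\inf\{D: A\le a\},\qquad U(\nu)=\inf\,(D+\nu A),$$

where both infima are over designs and $a>A_{\min}$. For periodic updates, deterministic service gives $(A,D)=(\frac12+\rho,\rho)$. Hence $T(a)=\rho$ for $a\ge\frac12+\rho$, and the tradeoff takes place on $(\frac12,\frac12+\rho)$.

We use the function

$$f(x)=\frac1x\log\frac1{1-x}=\sum_{n\ge0}\frac{x^n}{n+1},$$

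so that $\nu^*=f(\rho)-1$.

## III. Age-Delay Tradeoff

We first construct the design in the second row of Table I. It uses a multilevel policy of the classical kind [7].

**Lemma 1.** For every renewal update process and every $\epsilon>0$, we have $T(A_{\min}+\epsilon)\le L$.

*Proof.* Fix $0<s_0<\min(\rho,\frac12)$, an integer $K\ge1$, and a large $B$. Put $d=(\rho-s_0)/K$. For $1\le k\le K$, let $S=s_k:=B^k$ with probability $q_k=d/(s_k-s_0)$. Otherwise let $S=s_0$. Then $\mathbb E[S]=\rho$, and $q=\sum_kq_k\to0$ as $B\to\infty$.

A packet is at level $k$ while its attained service lies in $[s_{k-1},s_k)$, where $s_{-1}=0$. The policy serves the oldest packet at the lowest occupied level.

**1. Short packets and age.** Level 0 is a first come first serve (FCFS) queue with service time $s_0$. Its waiting time is stochastically at most $s_0\sup_{n\ge0}\sum_{l=1}^n(1-2X_l)$. The supremum has a finite second moment, because the increments are bounded above and have negative mean. Packets of size $s_0$ thus have delay $O(s_0)$ in $L^2$.

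The gaps $Y$ between these packets are geometric sums of copies of $X$, with

$$\frac{\mathbb E[Y^2]}{2\,\mathbb E[Y]}=A_{\min}+\frac q{1-q}.$$

Compared with instant delivery, each such packet adds at most its delay times the preceding gap to the area under the age curve. By Cauchy-Schwarz, $A\le A_{\min}+q/(1-q)+O(s_0)$.

**2. Long packets.** The work at levels at most $k$ evolves as the workload of a queue with service times $\min(S,s_k)$. For $k\ge1$, as $B\to\infty$,

$$m(s_k)\to s_0+kd,\qquad \mathbb E[\min(S,s_k)^2]=(1+o(1))\,ds_k .$$

Kingman's bound [13] states that the mean workload found by an arrival is at most $(\operatorname{Var}X+\operatorname{Var}S)/(2(\mathbb EX-\mathbb ES))$. Applied to the truncated queue, it shows that a packet of size $s_k$ finds work $W_k$ with

$$\mathbb E[W_k]\le(1+o(1))\frac{ds_k}{2(1-\rho)}.$$

Later packets overtake it only at levels below $k$. It therefore leaves before the $\tau$-th later arrival, where $\tau$ is the first $n$ with

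$$\sum_{l=1}^n\big(X_l-\min(S_l,s_{k-1})\big)>W_k+s_k .$$

By Lorden's inequality [14], a random walk with increments $\xi$ of positive mean overshoots any nonnegative level by at most $\mathbb E[(\xi^+)^2]/\mathbb E[\xi]$ in expectation. Wald's identity now bounds the mean delay of the packet by

$$\mathbb E[\tau]\le\frac{\mathbb E[W_k]+s_k}{1-m(s_{k-1})}+\frac{\mathbb E[X^2]}{(1-\rho)^2}.$$

Since $q_ks_k\to d$,

$$\limsup_{B\to\infty}D\le O(s_0)+\Big(1+\frac d{2(1-\rho)}\Big)\sum_{k=1}^K\frac d{1-s_0-(k-1)d}.$$

The sum is at most $\int_0^\rho dx/(1-x)=L$. Taking $s_0$ small, $K$ large, and then $B$ large proves the lemma. ∎

For periodic updates, the chord from $(\frac12,L)$ to $(\frac12+\rho,\rho)$ has height $L-\nu^*\epsilon$ at age $\frac12+\epsilon$. Our main result is that the curve stays above it.

**Theorem 1.** Let updates be periodic. For every $\rho\in(0,1)$ there is $\gamma=\gamma(\rho)>0$ such that

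$$T(\tfrac12+\epsilon)\ \ge\ L-\nu^*\epsilon+\gamma\,\epsilon(\rho-\epsilon),\qquad 0<\epsilon\le\rho. \tag{5}$$

*Proof.* Consider a design with $A\le\frac12+\epsilon$ and $D<\infty$. Put $h^*=1-1/f(\rho)$, which lies in $(0,\rho)$. Lemma 5 in the Appendix provides $h_0\in(h^*,\rho)$ and $\gamma_1>0$, depending only on $\rho$, such that

$$\rho+Q\ge L-\nu^*h+\gamma_1h(\rho-h)\quad\text{whenever }h\le h_0. \tag{6}$$

**1. The case $h\le h_0$.** Take $\gamma\le\min(\gamma_1,\nu^*)$. The right side of (5) is then decreasing in $\epsilon$. Since $h\le\epsilon$ by (3), the bound follows from (4) and (6).

**2. The case $h>h_0$.** We show that

$$D\ge\epsilon+\frac{\rho-\epsilon}{1-h}. \tag{7}$$

In the slot $[i,i+1)$, call packet $i$ *fresh* and all earlier packets *old*. Let $o_i$ be the time in the slot during which some old packet is present. Let $z_i$ be the service given to old packets in the slot after the fresh packet has left.

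Condition on the randomization of the policy and on all service times except $S_i$. Run the policy as if $S_i=\infty$. Let $\theta\in[0,1]$ be the time in the slot during which old packets are present in this run. Let $y$ be the service that the fresh packet has received by time $\theta$. The policy does not see $S_i$, so the true run agrees with this one until the fresh packet leaves.

- If it does not leave before $\theta$, then $o_i=\theta$ and $z_i=0$.
- If it leaves before $\theta$, then $S_i\le y$ and $o_i\ge S_i+z_i$. Moreover $z_i\le\theta-S_i$. This is immediate if $\theta=1$. If $\theta<1$, it holds because the entire old workload is at most $\theta-y$.

In both cases, $o_i-z_i\ge\min(S_i,\theta)$ and $z_i\le\theta-\min(S_i,\theta)$. Concavity gives $m(\theta)\ge\theta h$. The conditional means of $o_i-z_i$ and $z_i$ are therefore at least $\theta h$ and at most $\theta(1-h)$, respectively. Hence

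$$\mathbb E[o_i]\ge\frac{\mathbb E[z_i]}{1-h}. \tag{8}$$

The service given in slot $i$ is at most $\min(D_i,1)+z_i$. For any $x>0$, the work left at time $N$ is at most

$$\sum_{i<N}S_i\mathbb I\{S_i>x\}+x\Big(\sqrt N+N^{-1/2}\sum_{i<N}D_i\Big).$$

Its mean is thus $o(N)$. Writing $e_N=\frac1N\sum_{i<N}\mathbb E[\min(D_i,1)]$, we obtain

$$\frac1N\sum_{i<N}\mathbb E[z_i]\ge\rho-e_N-o(1).$$

Also $\sum_{i<N}D_i\ge\sum_{i<N}(\min(D_i,1)+o_i)$. By (8),

$$\frac1N\sum_{i<N}\mathbb E[D_i]\ge e_N+\frac{\rho-e_N}{1-h}-o(1).$$

The right side decreases in $e_N$, and $\limsup e_N\le\epsilon$ by (3). This proves (7).

Finally, $\gamma_2:=1/(1-h_0)-f(\rho)$ is positive because $h_0>h^*$. So (7) gives $D\ge L-\nu^*\epsilon+\gamma_2(\rho-\epsilon)$. The theorem follows with $\gamma=\min(\gamma_1,\gamma_2,\nu^*)$. ∎

The solution of the weighted problem is a consequence.

**Theorem 2.** Let updates be periodic. For all $\rho\in(0,1)$ and $\nu>0$,

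$$U(\nu)=\frac\nu2+\min\{L,\ (1+\nu)\rho\}.$$

Along any minimizing sequence of designs, $(A,D)$ converges to $(\frac12+\rho,\rho)$ if $\nu<\nu^*$, and to $(\frac12,L)$ if $\nu>\nu^*$. If $\nu=\nu^*$, these two points are its only possible limit points.

*Proof.* Let $\underline T(\epsilon)$ equal the right side of (5) on $[0,\rho]$, and equal $\rho$ for $\epsilon\geq\rho$. Every design satisfies $D\ge\underline T(A-\frac12)$.

The continuous function $\underline T(\epsilon)+\nu\epsilon$ is strictly concave on $[0,\rho]$, and increases to infinity beyond $\rho$. It can therefore be minimized only at $0$ or $\rho$, where its values are $L$ and $(1+\nu)\rho$. Lemma 1 and deterministic service approach these two values. ∎

The following picture lies behind these results.

*At the minimum age, the load is carried by packets so rare that they arrive almost as a Poisson stream, and the regularity of the source is wasted. Making them more frequent costs age packet by packet. Regularity, however, reduces delay only through the spacing of pairs of packets. The first units of age that are given up therefore buy very little delay.*

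A coin tossed at time 0 to choose between the two extreme designs approaches any point of the chord. Its service times are not i.i.d., so it is not a design in the sense of [1]. By Theorem 1, it does strictly better than every design at each intermediate age.

## IV. Special Cases

We now describe the curve in light traffic, and near the minimum age.

### 1) Periodic Updates in Light Traffic

For $0<x\le\rho$, write $\rho/x=n+\alpha$, with $n$ an integer and $0\le\alpha<1$. Put

$$\Pi(x)=\tfrac12\big[\rho^2-nx^2-(\rho-nx)^2\big]=\tfrac12\rho(\rho-x)+\tfrac12x^2\alpha(1-\alpha).$$

**Theorem 3.** Let updates be periodic, and let $0<\epsilon\le\rho<\frac12$. Then

$$\Pi(\epsilon)\ \le\ T(\tfrac12+\epsilon)-\rho\ \le\ \frac1{1-2\rho}\,\Pi\Big(\frac\epsilon{1+\epsilon}\Big).$$

In particular, $T(\frac12+\epsilon)=\rho+\Pi(\epsilon)+O(\rho^3)$ as $\rho\to0$, uniformly in $\epsilon$.

*Proof.* **1. Lower bound.** Let $R_j$ denote the remaining service times under SRPT. The sum $\sum_{i<j}\min(R_i,R_j)$ falls at a rate equal to the number of waiting packets. It jumps by $\sum_j\min(R_j,S)$ at an arrival. So $Q$ equals the mean jump.

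A packet of size $S'$ generated $k$ slots earlier has remaining time at least $(S'-k)^+$. With $y_k=\int_k^{k+1}\bar F$, we get

$$Q\ge\sum_{k\ge1}\int_0^\infty\bar F(y)\bar F(y+k)\,dy=\sum_{0\le j<k}\int_0^1\bar F(j+t)\bar F(k+t)\,dt\ge\sum_{0\le j<k}y_jy_k .$$

The last step is Chebyshev's inequality for monotone functions. Here $\sum_k y_k=\rho$ and $0\le y_k\le h\le\epsilon$. Under these constraints, $\sum_k y_k^2$ is largest when $\lfloor\rho/\epsilon\rfloor$ terms equal $\epsilon$ and one term holds the remainder. Thus $Q\ge\Pi(\epsilon)$, and (4) applies.

**2. Upper bound.** Let $q=\epsilon/(1+\epsilon)$ and $s=\rho/q$. Let $S=s$ with probability $q$, and $S=0$ otherwise. Serve the long packets in FCFS order. The packets of size zero alone give $A\le\frac12+q/(1-q)=\frac12+\epsilon$.

If $W$ is the stationary workload before an arrival, then $D=\rho+q\,\mathbb E[W]$. Summing the remaining work of earlier packets gives

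$$\mathbb E[W]=q\,\mathbb E\sum_{k\ge1}\min\big(s,(W+s-k)^+\big)=q\,\mathbb E\int_W^{W+s}\lfloor y\rfloor\,dy\le q\int_0^s\lfloor y\rfloor\,dy+q(s+1)\mathbb E[W].$$

Since $q^2\int_0^s\lfloor y\rfloor\,dy=\Pi(q)$ and $q(s+1)\le2\rho$, the upper bound follows.

The last claim holds because $\Pi$ is $\rho$-Lipschitz, $\Pi\le\rho^2/2$, and $\epsilon-q\le\rho^2$. ∎

To second order in $\rho$, the curve thus consists of infinitely many concave arcs. They meet the chord at $\epsilon=\rho/n$, where the long packets occupy exactly $n$ periods.

### 2) Renewal Updates near the Minimum Age

**Theorem 4.** For every renewal update process with $\mathbb E[X^2]<\infty$ and every $\rho\in(0,1)$,

$$L-o(\epsilon)\le T(A_{\min}+\epsilon)\le L\qquad\text{as }\epsilon\downarrow0 .$$

If $X$ is bounded, $o(\epsilon)$ can be replaced by $O(\epsilon^{3/2})$. Consequently, $T$ is either constant or nonconvex. In the second case, for all small $\epsilon>0$ and all $\nu\ge0$,

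$$T(A_{\min}+\epsilon)+\nu(A_{\min}+\epsilon)>U(\nu).$$

*Proof.* The upper bound is Lemma 1. By (2), the age constraint forces $h=O(\epsilon)$. For each $x\ge1$, Lemma 6 in the Appendix and (4) give

$$D\ge L-C_xh^{3/2}-\frac{h\,\mathbb E[X^2;X>x]}{(1-\rho)^2}.$$

Letting $\epsilon\downarrow0$ and then $x\to\infty$ proves the lower bound. For bounded $X$, fix $x$ above its support.

Suppose that $T$ is not constant, so that $T(A_{\min}+\epsilon_1)<L$ for some $\epsilon_1$. For small $\epsilon$, the lower bound gives

$$T(A_{\min}+\epsilon)>\Big(1-\frac\epsilon{\epsilon_1}\Big)L+\frac\epsilon{\epsilon_1}\,T(A_{\min}+\epsilon_1).$$

So $T$ is nonconvex. Add $\nu(A_{\min}+\epsilon)$ to both sides. The right side becomes a convex combination of two numbers that are each at least $U(\nu)$. ∎

## V. Conclusion

For periodic updates, we solved the weighted age-delay problem over all i.i.d. service distributions and all preemptive-resume policies that do not see service times. At every load, its solution jumps between two extreme designs at the weight $\nu^*=\rho^{-1}\log\frac1{1-\rho}-1$. For renewal updates with finite second moment, weighted sums miss part of the curve whenever there is any tradeoff. The exact periodic curve at a fixed load remains open, as does the value of the weighted problem for general renewal updates.

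## References

[1] R. Talak and E. Modiano, "Age-delay tradeoffs in single server systems," arXiv:1901.04167, 2019.

[2] R. Talak and E. Modiano, "Age-delay tradeoffs in queueing systems," arXiv:1911.05601, 2019.

[3] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. INFOCOM*, 2012.

[4] A. M. Bedewy, Y. Sun, and N. B. Shroff, "Optimizing data freshness, throughput, and delay in multi-server information-update systems," in *Proc. ISIT*, 2016.

[5] R. Talak, S. Karaman, and E. Modiano, "Can determinacy minimize age of information?" arXiv:1810.04371, 2018.

[6] A. Li, Y. İnce, and E. Uysal, "Taming the heavy tail: Age-optimal preemption," arXiv:2601.16624, 2026.

[7] L. Kleinrock, *Queueing Systems, Vol. II: Computer Applications*. Wiley, 1976.

[8] A. Wierman, M. Harchol-Balter, and T. Osogami, "Nearly insensitive bounds on SMART scheduling," in *Proc. SIGMETRICS*, 2005.

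[9] Z. Scully, I. Grosof, and M. Harchol-Balter, "The Gittins policy is nearly optimal in the M/G/k under extremely general conditions," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 4, 2020.

[10] E. Hyytiä, A. Penttinen, and S. Aalto, "Size- and state-aware dispatching problem with queue-specific job sizes," *Eur. J. Oper. Res.*, vol. 217, 2012.

[11] Y. Hong and Z. Scully, "Performance of the Gittins policy in the G/G/1 and G/G/k, with and without setup times," arXiv:2304.13231, 2023.

[12] L. Schrage, "A proof of the optimality of the shortest remaining processing time discipline," *Oper. Res.*, vol. 16, 1968.

[13] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[14] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, 1970.

## Appendix

### A. A Balance Inequality for SRPT

The SRPT queue regenerates when an arrival finds it empty, and its cycles have finite mean. Expectations involving its state refer to a typical inter-generation interval $[0,X)$. We assume $Q<\infty$, since otherwise our lower bounds on $Q$ are trivial. Put

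$$u=\mathbb E[S;S\le1],\qquad \rho_r=\mathbb E[S;S\le r],\qquad \kappa(r)=\frac{\rho_r}{1-\rho_r}.$$

Let $\eta$ be the measure on $[1,\infty)$ that has an atom $\kappa(1)=u/(1-u)$ at 1 and equals $d\kappa(r)/r$ on $(1,\infty)$.

Let $\chi_r(t)$ indicate that a packet with remaining time at most $r$ is in service at time $t$. Each packet receives $\min(S,r)$ units of such service, so $\mathbb E\int_0^X\chi_r=m(r)$. Define

$$\Gamma(r)=\mathbb E\int_0^Xt\,\chi_r(t)\,dt,\qquad \Phi(r)=\mathbb E\int_0^S\min(y,r)\,dy-\Gamma(r).$$

**Lemma 2.** For every renewal update process, $Q\ge\int\Phi\,d\eta$.

*Proof.* By Fubini's theorem,

$$g(a):=\int\min(a,r)\,\eta(dr)=a\int_{\max(a,1)}^\infty\frac{\kappa(r)}{r^2}\,dr .$$

This function is nondecreasing and bounded. With $R_j$ the remaining times of the packets present, let $G=\sum_jg(R_j)$ and

$$\Psi=\sum_{i<j}R_iR_j\int_{\max(R_i,R_j,1)}^\infty\frac{dr}{r^2(1-\rho_r)} .$$

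Averaged over the size of the new packet, an arrival raises $\Psi$ by $G(X^-)$. Between arrivals, the packet in service has the least remaining time. Since $1/(1-\rho_r)=1+\kappa(r)$, the potential $\Psi$ falls at rate

$$\sum_{j\text{ waiting}}\big(\min(R_j,1)+g(R_j)\big).$$

The total rise and fall over a cycle are equal. The mean number of waiting packets is $Q$. While in service, a packet contributes $\int_0^Sg$ to the time integral of $G$. Hence

$$\mathbb E[G(X^-)]\le Q+\mathbb E\int_0^XG(t)\,dt-\mathbb E\int_0^Sg(y)\,dy .$$

We have $-G'(t)=\int\chi_r(t)\,\eta(dr)$ almost everywhere. Integration by parts gives

$$\mathbb E\int_0^XG(t)\,dt=\mathbb E[XG(X^-)]+\int\Gamma\,d\eta .$$

Given the state at time 0, the path of $G$ until the next arrival is nonincreasing, and $X$ is independent of that state. Chebyshev's inequality gives $\mathbb E[XG(X^-)]\le\mathbb E[G(X^-)]$. Combining these relations proves the lemma. ∎

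### B. Properties of SRPT under Periodic Updates

In this part $X\equiv1$. Put

$$p=\bar F(1),\qquad b=\rho-h=\mathbb E[(S-1)^+],\qquad w=\frac u{1-p},\qquad c=1-w.$$

Then $h=u+p$, $w=\mathbb E[S\mid S\le1]$, and $c=(1-h)/(1-p)$.

**Lemma 3.** For $r\ge1$,

$$\Phi(r)\ge\int_1^\infty\bar F(y)\Big[\min(y,r)-1+\frac c2\Big]dy. \tag{9}$$

Moreover,

$$\Phi(1)\ge b-\tfrac12\min\big\{(1+w)b,\ (\tfrac14+w)p\big\}. \tag{10}$$

*Proof.* Within a slot, SRPT first clears the packets with remaining time at most $r$. It then serves a longer packet, if there is one. Should that packet reach remaining time $r\ge1$, it occupies the rest of the slot. So $\chi_r$ vanishes on a single interval $[V,V+I]$, with $\mathbb E[I]=1-m(r)$. Therefore

$$\Gamma(r)=\tfrac12-\mathbb E\big[I(V+\tfrac I2)\big]=\tfrac12m(r)+\tfrac12\mathbb E[I(1-V-I)]-\tfrac12\mathbb E[IV]. \tag{11}$$

The product $I(1-V-I)$ is at most $\min(I,\frac14)$. It is positive only if some packet is served throughout $[V,V+I]$ and reaches remaining time $r$ at its end. This happens at most once per packet, and $I$ is then at most that packet's size minus $r$. Hence

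$$\mathbb E[I(1-V-I)]\le\mathbb E\big[\min\big((S-r)^+,\tfrac14\big)\big]. \tag{12}$$

Now let $S$ be the size of the fresh packet, and condition on the old packets. Let $V_0$ be the total of their remaining times that are at most $r$. Let $r+e$ be the least of their remaining times above $r$, with $e=\infty$ if there is none.

For $S\le1$, we have $I=\min\{(1-V_0-S)^+,e\}$ and $IV\ge IS$. Thus $J=1-S-I$ is nonincreasing in $S\in[0,1]$. Chebyshev's inequality gives

$$\mathbb E[JS;S\le1]\le w\,\mathbb E[J;S\le1].$$

For $S>1$, we have $I\le\min((S-r)^+,1)$. Consequently,

$$\mathbb E[J;S\le1]=(1-h)-\mathbb E[I]+\mathbb E[I;S>1]\le m(r+1)-m(1).$$

It follows that

$$\mathbb E[IV]\ge\mathbb E[S(1-S);S\le1]-w\,\big(m(r+1)-m(1)\big). \tag{13}$$

Insert (11)–(13) into the definition of $\Phi$. The contribution of $y<1$ cancels, because $\int_0^1\bar F(y)(y-\frac12)\,dy=-\frac12\mathbb E[S(1-S);S\le1]$. What remains is

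$$\Phi(r)\ge\int_1^\infty\bar F(y)\Big[\min(y,r)-\tfrac12\mathbb I\{y<r+\tfrac14\}-\tfrac w2\mathbb I\{y<r+1\}\Big]dy .$$

Replacing both indicators by 1 gives (9), and with $r=1$ the first alternative in (10). Using $\bar F\le p$ on the supports of the indicators gives the second. ∎

For fixed $\rho$, regard $h,b,w$ as functions of $u,p\ge0$ with $u+p<\rho$. Define

$$\hat\rho=\frac{\rho-u}{1-u},\qquad \sigma=\frac{f(\rho)-f(u)}{\hat\rho},\qquad \Lambda=\frac1{1-h}-\frac1{1-u},$$

$$\Delta(u,p)=2\sigma-\Lambda-\min\Big\{1+w,\ \big(\tfrac14+w\big)\frac pb\Big\}.$$

**Lemma 4.** There are $h_0\in(h^*,\rho)$ and $\Delta_0>0$, depending only on $\rho$, such that $\Delta(u,p)\ge\Delta_0$ whenever $u+p\le h_0$.

*Proof.* By continuity and compactness, it suffices to prove $\Delta>0$ for $h\le h^*$, that is, when $f(\rho)\ge1/(1-h)$. We show that $\max\{1,h/(1-h)\}$ separates the two parts of $\Delta$.

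**1. The first part.** Put

$$v=\frac1{1-u}-f(u)=\sum_{n\ge1}\frac n{n+1}u^n\ge\frac u{2(1-u)}.$$

Then $\hat\rho\sigma\ge\Lambda+v$, so $2\sigma-\Lambda\ge(2-\hat\rho)\sigma+v$. Since $0<\hat\rho<1$ and $\sigma>0$,

$$2\sigma-\Lambda>\sigma+v\ge\Lambda+2v\ge\frac h{1-h}.$$

Next, use $f(x)=\int_0^1dt/(1-tx)$ and substitute $t=\tau/(1-u+\tau u)$. This gives

$$\sigma=\int_0^1\frac{(1-u)\,t\,dt}{(1-t\rho)(1-tu)}=\int_0^1\frac{\tau\,d\tau}{(1-\tau\hat\rho)(1-u+\tau u)}\ge\sum_{n\ge0}\frac{\hat\rho^n}{n+2}>\frac1{2-\hat\rho}.$$

Hence also $2\sigma-\Lambda>1$.

**2. The minimum.** If $h\ge\frac23$, then $1+w\le2\le h/(1-h)$.

Suppose that $h<\frac23$. The function $1/f(x)=\int_0^1(1-x)^t\,dt$ is concave and strictly decreasing. Also $f(0)=1$, $f(\frac34)<2$ and $f(\frac{11}{12})<3$. Concavity, applied on $0\le h\le\frac12$ and on $\frac12\le h\le\frac23$, gives

$$\frac1{f\big(h+\min(h/2,1/4)\big)}\ge1-h\ge\frac1{f(\rho)}.$$

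Thus $b\ge\min(h/2,1/4)$. On the other hand,

$$\big(\tfrac14+w\big)p\le\frac h4+\frac{up}{1-h}\le\frac h{4(1-h)}.$$

So $(\frac14+w)p/b$ is at most 1 if $h\le\frac12$, and at most $h/(1-h)$ otherwise. ∎

**Lemma 5.** There is $\gamma_1=\gamma_1(\rho)>0$ such that $Q\ge\nu^*b+\gamma_1hb$ whenever $h\le h_0$. Equivalently, (6) holds.

*Proof.* **1. Expansion.** Put $\beta=\rho-u=p+b>0$. Let $Z_1,Z_2,\dots$ be i.i.d. with law $s\,F_S(ds)/\beta$ on $(1,\infty)$, and let $H$ be their distribution function. For $r\ge1$,

$$1+\kappa(r)=\frac1{1-u}\sum_{k\ge0}\hat\rho^{\,k}H(r)^k,$$

and $H^k$ is the distribution function of the maximum of $k$ samples. Define

$$\phi_0(s,r)=\int_1^s(\min(y,r)-1)\,dy,\qquad \phi(s,r)=\phi_0(s,r)+\frac c2(s-1).$$

By (9), $\Phi(r)\ge\beta\,\mathbb E[\phi(Z,r)/Z]$. Substituting and symmetrizing gives

$$\int_{(1,\infty)}\Phi\,d\eta\ge\sum_{j\ge2}\frac{\hat\rho^{\,j}}j\,\mathbb E[\Theta_j],\qquad \Theta_j=\sum_{i=1}^j\frac{\phi(Z_i,M_i)}{Z_iM_i}, \tag{14}$$

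where $M_i$ is the maximum of $Z_1,\dots,Z_j$ with $Z_i$ omitted.

**2. A bound for each term.** Sort the sample so that $Z_1\le\dots\le Z_j$, and put $a_i=1-1/Z_i$. We have $\phi_0\ge0$ and $\phi_0(s,r)+\phi_0(r,s)=(s-1)(r-1)$. Therefore

$$\Theta_j\ge a_ja_{j-1}+\frac c2\Big[a_j(1-a_{j-1})+(1-a_j)\sum_{i<j}a_i\Big].$$

Let $a'$ be the average of $a_1,\dots,a_{j-1}$, and let $\hat a$ be the average of $a_1,\dots,a_j$. Replacing $a_{j-1}$ by $a'$ in the first two products can only lower the bound. Since

$$j(\hat a-a_ja')=a_j(1-a')+(j-1)a'(1-a_j), \tag{15}$$

we obtain

$$\Theta_j\ge\hat a+\Big(\frac{cj}2-1\Big)(\hat a-a_ja').$$

Let $\bar a=\mathbb E[\hat a]=b/\beta$, so that $1-\bar a=p/\beta$. We claim that

$$\frac{\bar a(1-\bar a)}{2j}\le\mathbb E[\hat a-a_ja']\le\bar a(1-\bar a). \tag{16}$$

For the upper bound, $a_ja'$ is at least the average of $a_ia_k$ over pairs $i\ne k$, and this average has mean $\bar a^2$. For the lower bound, (15) is at least $\hat a(1-\hat a)$. Its mean is at least $(1-1/j)\bar a(1-\bar a)$, because $\operatorname{Var}(\hat a)\le\bar a(1-\bar a)/j$.

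**3. Summation.** The terms with $cj<2$ are controlled by

$$\sum_{j\ge2}\Big(\frac1j-\frac c2\Big)^+\le\frac{1-c}{2c}=\frac u{2(1-h)}. \tag{17}$$

Indeed, for $n\ge2$, induction gives $\sum_{j=1}^n\frac1j-\frac12\le\sqrt{n-1}$. The right side is at most $\frac{(n-1)c}2+\frac1{2c}$, which yields (17).

Among the terms with $cj\ge2$, we keep the gain only at $j_0=\lceil4/(1-h_0)\rceil$. We have $c\ge1-h_0$, $\hat\rho\ge b\ge\rho-h_0$, and $\bar a(1-\bar a)\ge bp$. By (16), this gain in (14) is at least $\gamma_0bp$, where

$$\gamma_0=\frac{(\rho-h_0)^{j_0}}{2j_0^2}.$$

Now use $\hat\rho\bar a=b/(1-u)$, $\hat\rho(1-\bar a)=p/(1-u)$, and $\Lambda=p/((1-u)(1-h))$. Then (14), (16) and (17) give

$$\int_{(1,\infty)}\Phi\,d\eta\ge\frac b{1-u}\Big[f(\hat\rho)-1-\frac{u\Lambda}2\Big]+\gamma_0bp .$$

Since $1-\hat\rho=(1-\rho)/(1-u)$, we have $\hat\rho f(\hat\rho)=\rho f(\rho)-uf(u)$. This rearranges to

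$$f(\hat\rho)-1=(1-u)\nu^*+u(\sigma-1).$$

Add the contribution $u\Phi(1)/(1-u)$ of the atom of $\eta$, and bound it by (10). Lemma 2 then gives

$$Q\ge\nu^*b+\frac{ub}{2(1-u)}\,\Delta(u,p)+\gamma_0bp .$$

By Lemma 4 and $h=u+p$, the claim holds with $\gamma_1=\min(\Delta_0/2,\gamma_0)$. ∎

### C. A Bound for General Renewal Updates

**Lemma 6.** For each $x\ge1$ there is $C_x$, depending only on $x$ and $\rho$, such that

$$\rho+Q\ge L-C_xh^{3/2}-\frac{h\,\mathbb E[X^2;X>x]}{(1-\rho)^2}.$$

*Proof.* Write $\delta=1-\rho$. We have $\Gamma(r)\le x\,m(r)+\mathbb E[X^2;X>x]$. The atom of $\eta$ is at most $u/\delta^2$, and $\eta\le F_S/\delta^2$ on $(1,\infty)$. Hence

$$\int\Gamma\,d\eta\le\frac x{\delta^2}\Big(h^2+\int_1^\infty\bar F^2\Big)+\frac h{\delta^2}\,\mathbb E[X^2;X>x]. \tag{18}$$

Put $P(r)=r^{-1}\,\mathbb E\int_0^S\min(y,r)\,dy$. Since $P\le\rho$ and $P(1)\ge\rho-h$,

$$\int rP(r)\,\eta(dr)\ge\int_{(0,\infty)}P\,d\kappa-\frac{h^2}\delta. \tag{19}$$

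Expand $\kappa$ and symmetrize as in (14), now with samples from the law $s\,F_S(ds)/\rho$ on $(0,\infty)$. In a sorted sample $Z_1\le\dots\le Z_j$, each index $i<j$ contributes $Z_i/(2Z_j)$. The index $j$ contributes $1-Z_{j-1}/(2Z_j)$. Thus

$$\int_{(0,\infty)}P\,d\kappa=\sum_{j\ge2}\frac{\rho^j}j\,\mathbb E\Big[1+\frac{Z_1+\dots+Z_{j-2}}{2Z_j}\Big].$$

The constant terms sum to $L-\rho$. Of the other terms, keep only $j=3$. If $S_{(1)}\le S_{(2)}\le S_{(3)}$ is a sorted sample from $F_S$, this term equals

$$\tfrac16\,\mathbb E\big[S_{(1)}^2S_{(2)}\big]\ge\tfrac16\,\mathbb E\big[S_{(1)}^3\big]=\tfrac12\int_0^\infty y^2\bar F(y)^3\,dy .$$

Put $C=x/\delta^2$. Lemma 2, (18) and (19) give

$$\rho+Q\ge L+\int_1^\infty\Big[\tfrac12y^2\bar F(y)^3-C\bar F(y)^2\Big]dy-\Big(C+\frac1\delta\Big)h^2-\frac h{\delta^2}\,\mathbb E[X^2;X>x].$$

The integrand is at least $-Ch^2$, because $\bar F(y)\le h$ for $y\ge1$. It is negative only if $\bar F(y)<2C/y^2$, so it is also at least $-4C^3/y^4$. Splitting the integral at $y=h^{-1/2}$ bounds it below by $-(C+\frac43C^3)h^{3/2}$. Since $h^2\le h^{3/2}$, the lemma follows. ∎
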